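\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Lip}[1]{\|#1\|_{\mathrm{Lip}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Lipschitz Regression in Doubling Spaces in Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic algorithm for fitting a Lipschitz function to $n$ labeled points in a metric space of doubling dimension $d$. It returns a $(1+\eps)L$-Lipschitz hypothesis whose empirical risk, under absolute or squared loss, exceeds that of the best $L$-Lipschitz hypothesis by at most $\eta$. It uses $\eps^{-O(d)}n(\log n+\log^\gamma(1/\eta))$ arithmetic operations, for any fixed $\gamma>0$. For constant $\eps$ and $d$ this is $O(n\log n)$, even when $\eta$ is quasi-polynomially small in $n$. The algorithm of Gottlieb, Kontorovich and Krauthgamer takes time $\eta^{-O(d)}n\log^3n$, and the fastest flow algorithms give $n\log^{O(1)}n$. We prove that $\Omega(n\log n)$ distance queries are necessary, as is a dependence on $\eps$ of the form $\eps^{-\Omega(d)}$. As a special case, we approximate the earthmover distance between polynomially bounded inputs within a factor $1\pm\eps$ in time $\eps^{-O(d)}n\log n$.
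\end{abstract}

\section{Introduction}

In nonparametric regression, a learner sees noisy values of an unknown function and must predict its values elsewhere. If the inputs carry no structure beyond a metric, the natural estimator is the Lipschitz function that best fits the sample. This paper concerns the time needed to compute it.

Let $(\X,\rho)$ be a metric space of doubling dimension at most $d$, and let $\HH_L$ be the class of $L$-Lipschitz functions $\X\to[0,1]$. Given a sample $(x_i,y_i)_{i\in[n]}$ of independent copies of a random pair $(X,Y)\in\X\times[0,1]$, and $q\in\{1,2\}$, the empirical and expected risks of a hypothesis $h$ are
\[
R_n(h,q)=\frac1n\sum_{i=1}^n|h(x_i)-y_i|^q,\qquad R(h,q)=\E|h(X)-Y|^q .
\]
Minimizing $R_n$ over $\HH_L$ is a convex program with $\Theta(n^2)$ constraints. Gottlieb, Kontorovich and Krauthgamer \cite[Theorem 3.1]{GKK} solve it within additive error $\eta$, model selection included, in time $\eta^{-O(d)}n\log^3n$. This is near-linear when $\eta$ is fixed. However, the statistical error is of order $n^{-1/d}$, and matching it makes the factor $\eta^{-O(d)}$ a power of $n$.

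\paragraph*{Our contribution}
We treat the error $\eta$ in the risk separately from the slack $\eps$ in the Lipschitz constant, and show that only the latter is expensive. Theorem~\ref{thm:main} deterministically computes $h\in\HH_{(1+\eps)L}$ with
\[
R_n(h,q)\le\min_{g\in\HH_L}R_n(g,q)+\eta
\qquad\text{in time}\qquad
\eps^{-O(d)}\,n\Big(\log n+\log^\gamma\frac1\eta\Big),
\]
where $\gamma>0$ is any constant. It has three consequences.
\begin{itemize}
\item The model selection problem of \cite[Theorem 3.1]{GKK} can be solved, with the same guarantee, in time $\eta^{-O(d)}n\log n$ (Corollary~\ref{cor:srm}).
\item For $d>2$, excess risk $O(Ln^{-1/d})$ is attainable with training time $2^{O(d)}n\log n$ and prediction time $2^{O(d)}\log n$ (Theorem~\ref{thm:risk}).
\item The earthmover distance between polynomially bounded inputs can be approximated within a factor $1\pm\eps$ in deterministic time $\eps^{-O(d)}n\log n$ (Corollary~\ref{cor:emd}). To our knowledge this is new even in the Euclidean plane.
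\end{itemize}
Theorem~\ref{thm:lower} shows that the order $n\log n$ in Theorem~\ref{thm:main} is optimal, even for randomized algorithms, and that the exponent of $1/\eps$ must grow linearly with $d$. These are two separate lower bounds, and we do not claim that their product is one.

\paragraph*{Paper outline}
Section~\ref{sec:tech} fixes the model and lists the results we use. Section~\ref{sec:alg} contains the algorithm, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:risk} the prediction rule and its risk.

\paragraph*{Related work}
Learning with Lipschitz functions on metric spaces was developed by von Luxburg and Bousquet \cite{LB}. The algorithm of \cite{GKK} keeps only the constraints on the edges of a spanner, an idea we also use, and passes them to Young's solver \cite{Young}. Later work treats average smoothness \cite{AGK} and vector-valued labels \cite{ZBKM}. Paths and trees admit fast exact algorithms \cite{APS}.

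The best earlier bounds we know for our problem come from network flows. For $q=1$, the program on a spanner is dual to a minimum-cost flow problem. For constant $\eps,d$ and polynomially small $\eta$, the algorithm of Chen et al.\ \cite{CKLPPS}, which also handles convex costs, therefore gives time $n^{1+o(1)}$. The recent randomized algorithm of Wice \cite{Wice} for linear costs gives $n\log^{O(1)}n$. Linear losses correspond to optimal transport. In $\mathbb R^d$, a $(1+\eps)$-approximation is known in deterministic time $O(n\eps^{-d-2}\log^5n\log\log n)$ \cite{FL}, and, for polynomial spread, in randomized time $O(n\eps^{-2d-5}\log n\,(\log\log n)^{2d+5})$ \cite{ARSY}. Those two algorithms also return a transport plan, whereas ours returns the value and a dual potential.

Several of our tools have precedents. Boosting a crude transshipment solver is due to Sherman \cite{Sherman}, and our version is closest to that of Zuzic \cite{Zuzic}. Alternating an iterative method with recursive size reduction appears in \cite{Peng,Li}, and subsets that hit nearest-neighbor balls are used in \cite{ASZ}. Singling out a few violated constraints is in the spirit of Clarkson \cite{Clarkson}. We glue local solutions with a Whitney partition of unity \cite{Whitney,LN}. The inequality behind Lemma~\ref{lem:rigid} is a case of translation submodularity \cite{Murota}, and Lemma~\ref{lem:segments} is a form of iterative refinement \cite{AKPS}. Our main additions are a boosting scheme whose number of rounds does not depend on the number of constraints (Lemma~\ref{lem:boost}), and an elimination step for convex losses that supplies the oracle this scheme needs (Lemma~\ref{lem:elim}).

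\section{Technical background}\label{sec:tech}

Time is measured on a real RAM: an arithmetic operation, a comparison or a distance evaluation costs one unit. We do not analyze bit complexity. We write $\log$ for $\log_2$ and assume that the sample has at least two points.

\paragraph*{Lipschitz functions}
We write $\Lip f$ for the Lipschitz constant of $f$. Every $L$-Lipschitz function from a subset of $\X$ to $[0,1]$ extends to a member of $\HH_L$, by McShane's theorem \cite{McShane} and truncation. To compute a hypothesis will mean to compute its values on the sample.

\paragraph*{Doubling dimension}
We are given $d\ge1$ such that each closed ball of $\X$ is covered by at most $2^d$ balls of half its radius. Iterating gives the \emph{packing bound}: a ball of radius $r'\ge r$ contains at most $(4r'/r)^d$ points at pairwise distances at least $r$.

\paragraph*{Spanners and nearest neighbors}
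A $(1+\delta)$-spanner of a finite set $S\subseteq\X$ is a graph $H$ on $S$, with edge lengths given by $\rho$, whose shortest-path metric satisfies $\rho\le\rho_H\le(1+\delta)\rho$. We use two deterministic constructions for $n$-point sets.
\begin{itemize}
\item For $0<\delta\le\frac12$, a $(1+\delta)$-spanner of maximum degree $\delta^{-O(d)}$ can be built in time $\delta^{-O(d)}n\log n$ \cite{GR}.
\item There is a data structure that supports insertions and $2$-approximate nearest neighbor queries in time $2^{O(d)}\log n$ each \cite{CG}.
\end{itemize}

\paragraph*{Losses and flattening}
A \emph{loss} is a continuous, convex, piecewise quadratic function on a compact interval, by default $[0,1]$. It is stored as a sorted array of its quadratic (possibly linear) \emph{segments}. Two losses can be added in linear time, and the number of segments is subadditive. For a loss $g$ on $I$ and $r>0$, the \emph{flattening} of $g$ is
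\[
g^{[r]}(t)=\min\{g(t'):t'\in I,\ |t'-t|\le r\},\qquad t\in I+[-r,r].
\]
If $t_0$ minimizes $g$, then $g^{[r]}(t)$ equals $g(t+r)$ for $t\le t_0-r$, equals $g(t-r)$ for $t\ge t_0+r$, and is constant in between. So $g^{[r]}$ is a loss with at most two more segments than $g$, it is computable in linear time, and $\Lip{g^{[r]}}\le\Lip g$. Whenever we flatten, the new domain will contain $[0,1]$, and we restrict to that interval.

\section{Regression algorithm}\label{sec:alg}

We state the result for general losses. The risk $R_n(\cdot,q)$ is the case $\ell_i(t)=|t-y_i|^q/n$.

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1]$. Suppose we are given points $x_1,\dots,x_n\in\X$, losses $\ell_1,\dots,\ell_n$ with $O(n)$ segments in total and $\sum_i\Lip{\ell_i}\le2$, and parameters $L>0$ and $\eps,\eta\in(0,\frac12]$. Then a hypothesis $h\in\HH_{(1+\eps)L}$ with
\[
\sum_i\ell_i(h(x_i))\le\min_{g\in\HH_L}\sum_i\ell_i(g(x_i))+\eta
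\]
can be computed deterministically in time $\eps^{-O(d)}n(\log n+\log^\gamma(1/\eta))$. The implied constant depends on $\gamma$.
\end{theorem}

The objective minimized in \cite{GKK} has the form
\[
Q(h,L,\zeta)=R_n(h,q)+4(2q-1)\zeta+P(L,\zeta).
\]
Here $L\ge1$, $\zeta\in(0,1]$, and $h:\X\to[0,1]$ is uniformly within $\zeta$ of a member of $\HH_L$. (Larger $\zeta$ make their risk bound vacuous.) Their explicit penalty $P$ is nonincreasing in $\zeta$, and continuous, increasing and unbounded in $L$. We allow any such penalty, and count evaluating it or inverting it in $L$ as one operation.

\begin{corollary}\label{cor:srm}
For $\eta\in(0,\frac14)$, a triple with $Q(h,L,\zeta)\le\inf Q+\eta$ can be computed deterministically in time $\eta^{-O(d)}n\log n$.
\end{corollary}

\begin{corollary}\label{cor:emd}
Let $\mu,\nu$ be probability measures on an $n$-point subset of $\X$ whose nonzero distances lie in $[1/\Delta,1]$, and let all masses be multiples of $1/\Delta$. If $\log\Delta\le\log^{O(1)}n$, then the earthmover distance $W_1(\mu,\nu)$ can be approximated within a factor $1\pm\eps$ in deterministic time $\eps^{-O(d)}n\log n$.
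\end{corollary}

All three statements are proved in Section~\ref{sec:analysis}.

\subsection{Motivation and construction}

Scale the metric so that $L=1$. An \emph{instance} $F$ is a finite set $S\subseteq\X$ with a loss $\ell_x$ at each $x\in S$. We write $n=|S|$, and call the total number $s\ge n$ of segments the \emph{size} of $F$. For $f:S\to[0,1]$ let $F(f)=\sum_x\ell_x(f(x))$, and let $\OPT(F)$ be the minimum over $1$-Lipschitz $f$. A \emph{$(K,\tau)$-solution} is a $K$-Lipschitz $f:S\to[0,1]$ with $F(f)\le\OPT(F)+\tau$.

The instance is \emph{$B$-bounded} if distinct points are at distance at least $2^{-B}$ and $\sum_x\Lip{\ell_x}\le2^B$. In that case any two values of $F$ differ by at most $2^B$. Throughout, $B$ is an integer larger than a suitable absolute constant. Put
\[
\omega=48^d,\qquad\kappa=2000\,\omega .
\]
A \emph{task} is a triple $(F,\eps,B)$ in which $F$ is $B$-bounded, $0<\eps\le\frac12$ and $2^B\ge2\kappa n/\eps$. To \emph{solve} it is to find a $(1+\eps,2^{-B})$-solution of $F$.

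\begin{proposition}\label{prop:task}
Fix $\gamma\in(0,\frac14]$. Every task can be solved in time $\eps^{-O(d)}\Psi(n,s,B)$, where
\[
\Psi(n,s,B)=\sqrt{ns}\,\log(2n)+n^\gamma s^{1-\gamma}B^{5\gamma}.
\]
\end{proposition}

The algorithm is recursive. We will show that a solution of a suitable instance on about $n/m$ points extends to a $\kappa$-Lipschitz solution on all $n$ points. Multiplicative weights can then lower $\kappa$ to $1+\eps$, but ordinarily this takes order $\log n$ rounds. Those rounds serve to control the last few constraints: order $\log m$ rounds already control all but a $1/m$ fraction. We therefore add the endpoints of the uncontrolled constraints to the smaller instance, where the recursive call enforces them. The number of calls is then much less than $m$, and the total number of points falls geometrically with the depth. Eliminating points does not eliminate segments, so a second reduction simplifies the losses when they become too long.

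\subsection{Boosting a crude solver}

For an ordered pair $e=(x,y)$ of distinct points, let $\nabla_ef=(f(x)-f(y))/\rho(x,y)$.

\begin{lemma}\label{lem:boost}
Let $F$ be a $B$-bounded instance of size $s$ on $S$, and $E$ a nonempty set of ordered pairs of distinct points of $S$. Let $K\ge1$, $0<\alpha\le1$ and $M\ge2$, with $K/\alpha\le2^B$. Suppose an oracle accepts any $5B$-bounded instance $F'$ of size $s$ on $S$ and any $D\subseteq E$ with $|D|\le|E|/M$, and returns a $(K,2^{-2B})$-solution $f'$ of $F'$ with $\nabla_ef'\le1+\alpha/2$ for all $e\in D$.

Then we can find $f:S\to[0,1]$ with $F(f)\le\OPT(F)+2^{-B}$ and $\nabla_ef\le1+\alpha$ for all $e\in E$. This takes at most $J=(K\alpha^{-1}\log B)^{O(1)}\log M$ oracle calls and $J^{O(1)}(|E|+s)$ further time.
\end{lemma}

\begin{proof}
Put $\sigma=\alpha/16$ and $\tau=2^{-2B}$.

\emph{One averaged constraint.} Fix an admissible $D$ and a probability vector $p$ on $E$, and let $A(f)=\sum_ep_e\nabla_ef$. We first find a convex combination $f$ of oracle outputs for this $D$ such that
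\begin{equation}\label{eq:round}
F(f)\le\OPT(F)+2^{-B},\qquad A(f)\le1+\sigma .
\end{equation}
Let $\lambda$ range over the geometric sequence of ratio $1+\sigma/K$ that starts at $2^{-3B}$ and ends at its first term above $2^{3B}$. The coefficients of the linear form $A$ have total absolute value at most $2^{B+1}$, so $F+\lambda A$ is a $5B$-bounded instance of size $s$. Since $A\le1$ on $1$-Lipschitz functions, the oracle's answer $f_\lambda$ for this instance satisfies
\begin{equation}\label{eq:lagr}
F(f_\lambda)+\lambda\,(A(f_\lambda)-1)\le\OPT(F)+\tau,\qquad|A(f_\lambda)|\le K .
\end{equation}
If $A(f_\lambda)\le1$ for the first $\lambda$, this $f_\lambda$ satisfies \eqref{eq:round}, because $\tau+2K2^{-3B}\le2^{-B}$. If $A(f_\lambda)>1$ for the last $\lambda$, that $f_\lambda$ does, because \eqref{eq:lagr} gives both $F(f_\lambda)\le\OPT(F)+\tau$ and $A(f_\lambda)-1\le(2^B+1)2^{-3B}\le\sigma$.

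Otherwise, binary search with $O(\log(BK/\alpha))$ calls finds consecutive terms $\lambda<\lambda'$ with $a:=A(f_\lambda)-1>0$ and $b:=1-A(f_{\lambda'})\ge0$. No monotonicity is needed for this. Take
\[
f=\frac{\lambda'b\,f_\lambda+\lambda a\,f_{\lambda'}}{\lambda'b+\lambda a}.
\]
When the two cases of \eqref{eq:lagr} are averaged with these weights, the multiplier terms cancel. By convexity $F(f)\le\OPT(F)+\tau$. Moreover,
\[
A(f)-1=\frac{ab(\lambda'-\lambda)}{\lambda'b+\lambda a}\le a\,\frac{\lambda'-\lambda}{\lambda'}\le\sigma .
\]

\emph{All constraints.} Let $\beta=\sigma/(4K^2)$ and $T=\lceil\ln M/(2\beta\sigma)\rceil$. Each $e\in E$ has a weight $w_e$, initially $1$, and an accumulated violation $V_e$, initially $0$. In each of $T$ rounds, take $p$ proportional to $w$ and
\[
D=\{e:V_e>\alpha T/4\}.
\]
Find $f$ as in \eqref{eq:round}. Then add $\nabla_ef-1$ to $V_e$, and multiply $w_e$ by $1+\beta(\nabla_ef-1)$.

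We check that $D$ is always admissible. By \eqref{eq:round}, the total weight grows by a factor of at most $1+\beta\sigma$ per round, so it never exceeds $|E|e^{\beta\sigma T}$. Since $|\nabla_ef-1|\le2K$ and $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$, we always have $\ln w_e\ge\beta V_e-\beta\sigma T$. Each $e\in D$ therefore has weight at least $e^{3\beta\sigma T}$, and $|D|\le|E|e^{-2\beta\sigma T}\le|E|/M$.

Return the average of the $T$ functions. Its objective value is as claimed, by convexity. Fix $e$, and consider the last round in which $e\notin D$; the first round is one such. After that round $V_e\le\alpha T/4+K$, and each later round adds at most $\alpha/2$. As $K\le\alpha T/4$, we end with $V_e\le\alpha T$, which is the required bound on the average.
\end{proof}

A first application handles instances with few points, in time linear in their size.

\begin{lemma}\label{lem:small}
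Let $F$ be $B$-bounded, $0<\eps\le1$ and $n/\eps\le2^B$. A $(1+\eps,2^{-B})$-solution can be found in time $(n\eps^{-1}\log B)^{O(1)}s$.
\end{lemma}

\begin{proof}
The case $n=1$ is immediate. Otherwise, root a minimum spanning tree of $S$. Every edge on the tree path between $x$ and $y$ has length at most $\rho(x,y)$. So a function that is $1$-Lipschitz on the tree edges is $n$-Lipschitz on $S$.

Any instance can be minimized exactly over such functions in time $O(ns)$. Compute $g_x=\ell_x+\sum_{y\text{ child of }x}g_y^{[\rho(x,y)]}$ from the leaves up, noting that each $g_x$ has $O(s)$ segments, and then choose minimizers from the root down. The result is an $(n,0)$-solution. Apply Lemma~\ref{lem:boost} with this oracle, with $E$ the set of all ordered pairs, and with $K=n$, $\alpha=\eps$ and $M=n^2$. The only admissible $D$ is the empty set.
\end{proof}

\subsection{Reducing the number of points}

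The next lemma lets us solve a small piece of an instance once, in isolation, and afterwards change the solution only by an additive constant.

\begin{lemma}\label{lem:rigid}
Let $u:S\to[0,1]$ satisfy $F(u)\le\OPT(F)+\tau$, and let $f:S\to[0,1]$ be $1$-Lipschitz. There is a constant $\theta\in[\min(f-u),\max(f-u)]$ such that $u+\theta$ takes values in $[0,1]$ and $F(u+\theta)\le F(f)+\tau$.
\end{lemma}

\begin{proof}
Let $\theta$ be the point of the interval closest to $0$. For every $x$, the numbers $u(x)+\theta$ and $f(x)-\theta$ lie between $u(x)$ and $f(x)$, and their sum is $u(x)+f(x)$. Convexity of the losses gives
\[
F(u+\theta)+F(f-\theta)\le F(u)+F(f).
\]
The function $f-\theta$ is $1$-Lipschitz with values in $[0,1]$, so $F(f-\theta)\ge\OPT(F)\ge F(u)-\tau$.
\end{proof}

\begin{lemma}\label{lem:elim}
Let $|S|=n\le2^B$, and let $4\le m<n$ be an integer. After preprocessing $S$ in time $2^{O(d)}n(\log n+m^{O(1)})$, we can do the following for any $U\subseteq S$ and any $B$-bounded instance $F$ of size $s$ on $S$.
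\begin{enumerate}
\item[(i)] Construct a $B$-bounded instance $\hat F$ of size at most $\kappa s$ on a set $N$, where $U\subseteq N\subseteq S$ and $|N|\le|U|+n/m$.
\item[(ii)] Extend any given $(2,2^{-B})$-solution of $\hat F$ to a $(\kappa,(n+1)2^{-B})$-solution of $F$.
\end{enumerate}
Both steps take time $(2^dm\log B)^{O(1)}s$.
\end{lemma}

\begin{proof}
\emph{Preprocessing.} Build a spanner $H$ of degree $2^{O(d)}$ with $\rho\le\rho_H\le2\rho$. By a truncated Dijkstra search from each $x$, list its $m$ nearest points under $\rho_H$, including $x$, with their distances. Let $r_m(x)$ be the largest of these distances. Every point at $\rho_H$-distance less than $r_m(x)$ is in the list.

Scan the points in increasing order of $r_m$, and put $x$ into $N_0$ if its list is disjoint from the lists of the points already in $N_0$. Then $|N_0|\le n/m$, and $\rho_H(x,N_0)\le2r_m(x)$ for all $x$. One more Dijkstra search finds a nearest point of $N_0$ for every $x$.

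\emph{Pieces.} Given $U$, put $N=N_0\cup U$ and
\[
r(x)=\min\{\tfrac12\rho_H(x,N_0),\ \rho_H(x,U)\},
\]
where $\rho_H(x,\emptyset)=\infty$. The function $r$ is $1$-Lipschitz under $\rho_H$, vanishes exactly on $N$, and is at most $r_m$. Scanning the list of $x$ therefore determines $r(x)$, together with an \emph{anchor} $\pi(x)\in N$ such that $\rho_H(x,\pi(x))\le2r(x)$.

Scan $S\setminus N$ in any order. Whenever an unmarked point $z$ is met, declare it a \emph{center} and mark all $x$ with $\rho_H(x,z)<r(z)/4$. Distinct centers satisfy
\begin{equation}\label{eq:sep}
\rho(z,z')\ge\tfrac12\rho_H(z,z')\ge\tfrac18\min\{r(z),r(z')\}.
\end{equation}
The \emph{piece} of a center $z$ is $P_z=\{x\in S:\rho_H(x,z)<r(z)/2\}$. It lies in the list of $z$, so $|P_z|\le m$. It avoids $N$, and
\begin{equation}\label{eq:comp}
\tfrac23r(x)<r(z)<2r(x)\qquad\text{for }x\in P_z .
\end{equation}
The centers whose pieces contain $x$ are thus within distance $r(x)$ of $x$ and at least $r(x)/12$ apart. By the packing bound, each point is in at most $\omega$ pieces.

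For $x\notin N$, define
\[
b_z(x)=\max\{0,\ r(z)/2-\rho_H(x,z)\},\qquad\varphi_z(x)=b_z(x)\Big/\sum_{z'}b_{z'}(x).
\]
A center that marked $x$ contributes at least $r(x)/6$ to the denominator. Each $b_z$ is $1$-Lipschitz under $\rho_H$, so for $x,y\notin N$,
\begin{equation}\label{eq:pou}
\sum_z|\varphi_z(x)-\varphi_z(y)|\le\frac{2\sum_z|b_z(x)-b_z(y)|}{\sum_zb_z(x)}\le\frac{24\,\omega\,\rho_H(x,y)}{r(x)} .
\end{equation}

\emph{The smaller instance.} Let $F_z$ be the instance on $P_z$ with losses $\varphi_z(x)\ell_x$. Use Lemma~\ref{lem:small} to compute a $(2,2^{-B})$-solution $u_z$ of $F_z$. On $P_z$ we have $|u_z-u_z(z)|\le r(z)$. Let $I_z\subseteq[0,1]$ be the interval of those $t$ for which $u_z-u_z(z)+t$ takes values in $[0,1]$. It contains $u_z(z)$, and its endpoints are within $r(z)$ of $0$ and of $1$, respectively. Define
\[
g_z(t)=F_z(u_z-u_z(z)+t)\quad(t\in I_z),\qquad\psi_z=g_z^{[4r(z)]} .
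\]
Then $\psi_z$ is defined on all of $[0,1]$. In $\hat F$, a point $a\in N$ has the loss $\ell_a+\sum_{z:\pi(z)=a}\psi_z$. Since $\sum_z\varphi_z=1$, the sum of the Lipschitz constants of the losses has not increased, and $\hat F$ is $B$-bounded. Its size is at most $s+\omega s+2n\le\kappa s$.

Let $f^*$ be an optimal $1$-Lipschitz function for $F$. Apply Lemma~\ref{lem:rigid} to $F_z$, $u_z$ and the restriction of $f^*$, and put $t=u_z(z)+\theta$. Then $t\in I_z$ and $g_z(t)\le F_z(f^*)+2^{-B}$. As $f^*-u_z$ is $3$-Lipschitz, $|t-f^*(z)|\le\frac32r(z)$, and hence $|t-f^*(\pi(z))|\le4r(z)$. It follows that $\psi_z(f^*(\pi(z)))\le F_z(f^*)+2^{-B}$. Summing over the centers and adding the original losses on $N$ gives
\begin{equation}\label{eq:relax}
\OPT(\hat F)\le\OPT(F)+n2^{-B}.
\end{equation}

\emph{Extension.} Let $v$ be a $(2,2^{-B})$-solution of $\hat F$. Let $t_z\in I_z$ attain the minimum that defines $\psi_z(v(\pi(z)))$, and put $f_z=u_z-u_z(z)+t_z$ on $P_z$. Define $f=v$ on $N$ and $f=\sum_z\varphi_zf_z$ elsewhere. Here and below, terms with coefficient zero are omitted. The function $f$ takes values in $[0,1]$, and by convexity and \eqref{eq:relax},
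\[
F(f)\le\sum_{a\in N}\ell_a(v(a))+\sum_zF_z(f_z)=\hat F(v)\le\OPT(F)+(n+1)2^{-B}.
\]

We now bound $\Lip f$. For $x\in P_z$, passing through $t_z$ and $v(\pi(z))$ and using \eqref{eq:comp} gives
\begin{equation}\label{eq:anchor}
|f_z(x)-v(\pi(x))|\le r(z)+4r(z)+2\big(2r(z)+\tfrac12r(z)+2r(x)\big)\le24\,r(x).
\end{equation}
Hence $|f(x)-v(\pi(x))|\le24r(x)$ for all $x\in S$. Take $x,y\in S$ with $r(x)\ge r(y)$, and write $\delta=\rho_H(x,y)$. We have $|v(\pi(x))-v(\pi(y))|\le8r(x)+2\delta$. If $\delta\ge r(x)$, these bounds give $|f(x)-f(y)|\le58\delta$.

If $\delta<r(x)$, then $x,y\notin N$. The numbers $\xi_z=\varphi_z(x)-\varphi_z(y)$ sum to zero, so
\begin{align*}
f(x)-f(y)={}&\sum_z\min\{\varphi_z(x),\varphi_z(y)\}\,\big(f_z(x)-f_z(y)\big)\\
&+\sum_{\xi_z>0}\xi_z\big(f_z(x)-v(\pi(x))\big)+\sum_{\xi_z<0}\xi_z\big(f_z(y)-v(\pi(x))\big).
\end{align*}
The first sum is at most $2\delta$ in absolute value. By \eqref{eq:anchor}, each factor that multiplies a $\xi_z$ is at most $34r(x)$ in absolute value. Now \eqref{eq:pou} gives $|f(x)-f(y)|\le(2+816\omega)\delta$. Since $\delta\le2\rho(x,y)$, the function $f$ is $\kappa$-Lipschitz.

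\emph{Runtime.} The pieces and the values $\varphi_z(x)$ are found from the lists in time $O(mn)$. The instances $F_z$ have total size at most $\omega s$, so all $u_z$, $g_z$, $\psi_z$ and $t_z$ are computed in time $(m\log B)^{O(1)}\omega s$.

It remains to add up the losses at each anchor $a$. If $r(z)\ge\frac14$, then $\psi_z$ is constant. The other values of $r(z)$ lie in $[2^{-B-1},\frac14)$, which splits into fewer than $B$ ranges $[t,2t)$. The centers anchored at $a$ with $r(z)\in[t,2t)$ are within distance $4t$ of $a$, and by \eqref{eq:sep} they are at least $t/8$ apart. So at most $128^dB$ nonconstant functions $\psi_z$ are added at $a$. Balanced merging does this in time $O(d+\log B)$ per segment.
\end{proof}

Combining elimination with boosting gives the first reduction.

\begin{lemma}\label{lem:points}
There is an absolute constant $c$ for which the following holds, with $Z=(2^d\eps^{-1}\log B)^c$. For any integer $m\ge4$, a task $(F,\eps,B)$ can be solved in time
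\[
\eps^{-cd}\big(n\log n+(Zm)^cs\big)
\]
plus the time to solve at most $Z\log m$ tasks $(\hat F,\eps/4,5B)$, each with at most $2n/m$ points and size at most $Zs$.
\end{lemma}

\begin{proof}
If $n\le m$, Lemma~\ref{lem:small} suffices and no further tasks are needed. Otherwise, let $E$ contain both orientations of every edge of a $(1+\eps/4)$-spanner of $S$, so that $n\le|E|\le\eps^{-O(d)}n$. Preprocess $S$ once as in Lemma~\ref{lem:elim}, and apply Lemma~\ref{lem:boost} with $K=\kappa$, $\alpha=\eps/2$ and $M=2m|E|/n$.

To answer an oracle call $(F',D)$, let $U$ be the set of endpoints of $D$. Then $|U|\le2|E|/M=n/m$. Apply Lemma~\ref{lem:elim} to $F'$ and $U$ with $5B$ in place of $B$, solve the task $(\hat F,\eps/4,5B)$, and extend the solution. The extension is $\kappa$-Lipschitz and has error at most $(n+1)2^{-5B}\le2^{-2B}$. On $U$ it agrees with a $(1+\alpha/2)$-Lipschitz function. So the answer is valid.

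The output of Lemma~\ref{lem:boost} is $(1+\eps/2)$-Lipschitz on the spanner edges. Summing along shortest paths bounds its Lipschitz constant by $(1+\eps/2)(1+\eps/4)\le1+\eps$. The bounds on the number of calls and the time follow from $\log M=O(\log m+d\log(1/\eps))$.
\end{proof}

\subsection{Reducing the number of segments}

\begin{lemma}\label{lem:segments}
A task $(F,\eps,B)$ can be solved in time $O(nB^2\log(2s/n))$ plus the time to solve $3B$ tasks $(\tilde F,\eps,5B)$ on the same points, each of size at most $7nB$.
\end{lemma}

\begin{proof}
Given a loss $\ell$ and $a\in[0,1]$, consider those of the points $a$ and $a\pm2^{-j}$, $0\le j\le3B$, that lie in $[0,1]$. At each of them take a supporting line of $\ell$ whose slope is a one-sided derivative, and let $\tilde\ell$ be the maximum of these lines. Then $\tilde\ell\le\ell$, $\Lip{\tilde\ell}\le\Lip\ell$, and $\tilde\ell$ has at most $7B$ segments. We claim that for all $t\in[0,1]$,
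\begin{equation}\label{eq:model}
\ell\Big(\frac{a+t}2\Big)\le\frac{\ell(a)+\tilde\ell(t)}2+2^{-3B}\Lip\ell .
\end{equation}
For $|t-a|<2^{-3B}$, this follows from $\tilde\ell(a)=\ell(a)$ and the Lipschitz bounds. Otherwise, one of the chosen points, say $t'$, lies between $(a+t)/2$ and $t$. Let $\chi$ be the affine function that agrees with $\ell$ at $a$ and $t'$. The supporting line at $t'$ is at most $\chi$ at $a$, so it is at least $\chi$ at $t$. Thus $\tilde\ell(t)\ge\chi(t)$. By convexity, $\ell(\frac{a+t}2)\le\chi(\frac{a+t}2)=\frac12(\ell(a)+\chi(t))$, which proves \eqref{eq:model}.

Start from $f=0$ and repeat the following $3B$ times. Form $\tilde F$ by applying the construction to each $\ell_x$ with $a=f(x)$. Solve $(\tilde F,\eps,5B)$ to obtain $g$, and replace $f$ by $(f+g)/2$. The function $f$ remains $(1+\eps)$-Lipschitz. Since $\tilde F\le F$, we have $\tilde F(g)\le\OPT(F)+2^{-5B}$, and \eqref{eq:model} yields
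\[
F\Big(\frac{f+g}2\Big)-\OPT(F)\le\frac{F(f)-\OPT(F)}2+2^{1-2B}.
\]
The initial error is at most $2^B$, so the final error is at most $5\cdot2^{-2B}\le2^{-B}$.

If $\ell_x$ has $s_x$ segments, a supporting line is found by binary search in time $O(\log(2s_x))$. The lines can be generated in order of slope, so their maximum takes linear time. Concavity of the logarithm gives the stated total.
\end{proof}

\subsection{Correctness and runtime analysis}\label{sec:analysis}

\begin{proof}[Proof of Proposition~\ref{prop:task}]
Take $c$ and $Z$ from Lemma~\ref{lem:points}, and put $c'=c^2(1+4/\gamma)$ and $a=c+c'$. If $s>nB^4$, apply Lemma~\ref{lem:segments}. Otherwise, apply Lemma~\ref{lem:points} with
\[
m=\big\lceil(C\,4^{ad}Z^2)^{2/\gamma}\big\rceil,
\]
where $C$ is a large constant depending on $\gamma$. Solve the resulting tasks recursively. Each step decreases $(n,s)$ lexicographically, so the recursion ends, and the two lemmas show that it is correct.

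We show by induction that the time is at most $\Lambda\eps^{-ad}\Psi$, for some $\Lambda=2^{O(d)}$. It suffices to check two things at each step. First, the values of $\eps^{-ad}\Psi$ for the new tasks sum to at most half of its current value. Second, the work outside the recursive calls is at most $2^{O(d)}\eps^{-ad}\Psi$.

Suppose that $s>nB^4$. Then $\Psi(n,s,B)\ge nB^2\log(2n)+nB^{3+5\gamma}$, whereas
\[
3B\,\Psi(n,7nB,5B)=O\big(nB^{3/2}\log(2n)+nB^{2+5\gamma}\big).
\]
This is at most $\frac12\Psi(n,s,B)$, because $B$ exceeds a large absolute constant. Since $B^2\le\sqrt{s/n}$, the remaining work is $O(n(s/n)^{3/4})=O(\Psi)$.

Suppose that $s\le nB^4$. We have $\Psi(2n/m,Zs,5B)\le9Zm^{-\gamma}\Psi(n,s,B)$. The new tasks have slack $\eps/4$, so the ratio of their sum to the current value is at most
\[
Z\log m\cdot4^{ad}\cdot9Zm^{-\gamma}\le\frac{9\log m}{C\,m^{\gamma/2}}\le\frac12 .
\]
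For the remaining work, note that
\[
(Zm)^c\le2^{O(d)}(\eps^{-1}\log B)^{c'}\le2^{O(d)}\eps^{-c'}B^\gamma,
\qquad sB^\gamma\le n^\gamma s^{1-\gamma}B^{5\gamma}.
\]
Also $n\log n\le\sqrt{ns}\log(2n)$. The work is therefore at most $2^{O(d)}\eps^{-ad}\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Scale so that $L=1$, and let $\delta=\eta/13$. We build a set $S$ by scanning the sample. For each $x_i$, ask for a $2$-approximate nearest neighbor in the current $S$. If one is returned within distance $2\delta$, assign $x_i$ to it. Otherwise, insert $x_i$ and assign it to itself. The points of $S$ are then more than $\delta$ apart. The same procedure with $\delta=0$ identifies repeated sample points.

Let $F$ give each point of $S$ the sum of the losses assigned to it. Choose $B=O(d+\log(n/(\eps\eta)))$ so that $2^{-B}\le\delta$ and $(F,\eps/3,B)$ is a task. Its size is $O(n)$. Proposition~\ref{prop:task}, with $\gamma/5$ in place of $\gamma$, finds a solution $f$ in time
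\[
\eps^{-O(d)}n(\log n+B^\gamma)=\eps^{-O(d)}n\big(\log n+\log^\gamma(1/\eta)\big).
\]

Build a $(1+\eps/3)$-spanner $H$ of all the distinct sample points. One Dijkstra search computes
\[
h(x)=\min\Big\{1,\ \min_{z\in S}\big[f(z)+(1+\eps/3)\rho_H(x,z)\big]\Big\}
\]
at each of them. This function agrees with $f$ on $S$, and $\Lip h\le(1+\eps/3)^2\le1+\eps$. Moving the losses to $S$ changes the objective value of a $K$-Lipschitz function by at most $4K\delta$. Applying this to $h$ and to the optimum bounds the total error by $8\delta+2^{-B}+4\delta\le\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:srm}]
Let $k=\lceil14/\eta\rceil$. We try every $\zeta\in\{1/k,2/k,\dots,1\}$ and, for each of them, the $k+1$ values of $L$ with $P(L,\zeta)-P(1,\zeta)\in\{0,1/k,\dots,1\}$. Consider an arbitrary triple. Rounding its $\zeta$ up to the grid increases $Q$ by at most $12/k$. If then $P(L,\zeta)>P(1,\zeta)+1$, a constant hypothesis with $L=1$ is better. Otherwise, rounding $L$ up costs at most $1/k$. So it suffices to minimize $R_n$ within $1/k$ for each candidate pair.

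Fix a pair $(L,\zeta)$. Give each distinct sample point $x$ the flattening by $\zeta$ of the loss $t\mapsto\frac1n\sum_{i:x_i=x}|t-y_i|^q$. The objective value of $g\in\HH_L$ is then exactly the least empirical risk of a hypothesis within $\zeta$ of $g$, and that hypothesis can be read off in linear time. Apply Theorem~\ref{thm:main} with both error parameters equal to $1/(3k)$, and divide the output by $1+1/(3k)$. The result is in $\HH_L$, and its error is at most $1/(3k)+2/(3k)=1/k$. There are $O(k^2)$ runs, each of time $k^{O(d)}n\log n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:emd}]
The diameter is at most $1$, so Kantorovich--Rubinstein duality reads
\[
W_1(\mu,\nu)=\max_{g\in\HH_1}\sum_x(\mu(x)-\nu(x))\,g(x).
\]
We may assume $\mu\ne\nu$, so that $W_1\ge\Delta^{-2}$. Apply Theorem~\ref{thm:main} with $\ell_x(t)=(\nu(x)-\mu(x))t$, $L=1$ and $\eta=\eps\Delta^{-2}$. Then $\sum_x(\mu(x)-\nu(x))h(x)$ lies between $W_1-\eta$ and $(1+\eps)W_1$. For the runtime, choose $\gamma$ so that $\log^\gamma\Delta=O(\log n)$.
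\end{proof}

\section{Lower bounds}\label{sec:lower}

Consider a randomized algorithm that receives $d,L,\eps,\eta$ and the labels, and learns about the points by querying distances $\rho(x_i,x_j)$. It is \emph{correct} if on every input, with probability at least $2/3$, it outputs the sample values of some $h\in\HH_{(1+\eps)L}$ with $R_n(h,q)\le\min_{g\in\HH_L}R_n(g,q)+\eta$. The bounds below concern this problem, in which $L$ is given.

\begin{theorem}\label{thm:lower}
Let $q\in\{1,2\}$. In the worst case, a correct algorithm makes
\begin{enumerate}
\item[(i)] $\Omega(n\log n)$ queries, already for $d=1$, $\eps=\frac12$ and $\eta=\frac1{200}$;
\item[(ii)] at least $(12\eps)^{-d}n/20$ queries for infinitely many $n$, whenever $d$ is an integer, $\eps\le\frac1{12}$ and $\eta\le\eps^2/10$.
\end{enumerate}
\end{theorem}

Part (ii) applies in particular to algorithms whose output is exactly $L$-Lipschitz. Taking $\eps=\sqrt{10\eta}$ shows that they need $\eta^{-\Omega(d)}n$ queries for small $\eta$. The mild dependence on $\eta$ in Theorem~\ref{thm:main} is therefore impossible without slack.

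\begin{proof}
(i) Let $t=\lfloor\frac12\log n\rfloor$ and $k=2^t$. Take $\X=\{0,1\}^t$, where distinct strings whose longest common prefix has length $j$ are at distance $2^{-j}$. This space has doubling dimension $1$. With $L=k$, every function $\X\to[0,1]$ is in $\HH_L$. The sample contains $w=\lfloor0.995n/k\rfloor$ copies of each string, labeled by its last bit. The other $u=(0.005+o(1))n$ points, called \emph{probes}, are independent uniform strings labeled $0$.

The last-bit function has empirical risk at most $u/n$, so a successful output has risk at most $0.01+o(1)$. A string at which the output differs from the last bit by at least $\frac12$ contributes at least $w/(4n)$. For large $n$ there are thus at most $k/20$ such strings. By a Chernoff bound, with probability $1-o(1)$ no string receives more than $2u/k$ probes. Hence, with probability at least $\frac23-o(1)$, rounding the output recovers the last bits of at least $0.9u$ probes. The expected fraction recovered is at least $0.6-o(1)$.

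Now generate the bits of the probes only when needed. Answer a query by comparing the two strings from the left until they differ. Each position that involves a fresh bit ends the comparison with probability $\frac12$, so a query generates at most four bits in expectation. After $T$ queries, the expected number of probes whose last bit has been generated is at most $4T/t$. Every other last bit is guessed correctly with probability $\frac12$. If $T\le tu/40$, the expected fraction recovered is at most $0.55$, a contradiction.

(ii) Let $t\ge1$ be the largest integer with $2^{-t-1}\ge3\eps$, and put $k=2^{dt}>(12\eps)^{-d}$. A \emph{cluster} is a copy of $\{1,\dots,2^d\}^t$ in which distinct strings with longest common prefix of length $j$ are at distance $2^{-j-2}$. Its nonzero distances lie in $[3\eps,\frac14]$. A \emph{block} consists of two clusters, labeled $0$ and $1$, with all $k^2$ \emph{cross pairs} at distance $1$. Place blocks at the leaves of a complete binary tree, and put two blocks at distance $2^{j+1}$ if their lowest common ancestor has height $j$. With $L=1$, this defines an input $I$ with $n$ points, $nk/2$ cross pairs and optimal risk $0$.

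For a cross pair $e$, obtain $I_e$ by shortening that one distance to $1-3\eps$. This is still a metric, because distances inside a cluster are at least $3\eps$. All these spaces have doubling dimension at most $d$. Indeed, a ball of radius less than $\frac34$ lies in one cluster, and splits into at most $2^d$ parts according to the next letter. A ball of radius in $[\frac34,4)$ is covered by the two clusters of a block. A larger ball splits according to the binary tree. In each case the parts have diameter at most half the radius.

Suppose the algorithm makes at most $nk/20$ queries, and consider a successful run on $I$. At most $n/10$ output values differ from their labels by more than $\eps$, and these points belong to at most a fifth of the cross pairs. At most a tenth of the cross pairs are queried. For every other cross pair $e$, the run on $I_e$ is identical, and the output values at the ends of $e$ differ by at least
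\[
1-2\eps>(1+\eps)(1-3\eps).
\]
So the run fails on $I_e$. For uniformly random $e$, the failure probability is at least $\frac23\cdot\frac7{10}>\frac13$, which contradicts correctness.
\end{proof}

\section{Prediction and risk bounds}\label{sec:risk}

A constant factor in the Lipschitz constant costs only a constant factor in the estimation error. We may therefore run Theorem~\ref{thm:main} with $\eps=\frac12$ and $\eta=1/n$. Let $h\in\HH_{2L}$ be the result. At a new point $x$, predict $\hat h(x)=h(x')$, where $x'$ is a $2$-approximate nearest neighbor of $x$ in the sample. The rate below is the classical one for Lipschitz classes \cite{Dudley}, and our contribution is the time in which it is attained.

\begin{theorem}\label{thm:risk}
Let $\X$ have diameter at most $1$, and let $d>2$ and $L\ge1$. The predictor $\hat h$ is built in time $2^{O(d)}n\log n$ and evaluated in time $2^{O(d)}\log n$. For every distribution of $(X,Y)$,
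\[
\E\,R(\hat h,q)\le\inf_{g\in\HH_L}R(g,q)+C_d\,L\,n^{-1/d},
\]
where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
The time bounds follow from Theorem~\ref{thm:main} and \cite{CG}. For every $g\in\HH_L$ we have $\E R_n(h,q)\le R(g,q)+1/n$. The loss $|t-y|^q$ is $2$-Lipschitz in $t$, so symmetrization and contraction \cite{MRT} give
\[
\E\big[R(h,q)-R_n(h,q)\big]\le4\,\E\sup_{g\in\HH_{2L}}\frac1n\sum_i\sigma_ig(x_i),
\]
where the $\sigma_i$ are independent uniform signs.

We bound the last expectation by chaining. Let $J=\lceil(\log n)/d\rceil$. For $0\le j\le J$, let $N_j$ be the centers of a cover of $\X$ by at most $2^{jd}$ balls of radius $2^{-j}$. Let $p_J(x)$ be the point of $N_J$ nearest to $x$, and $p_{j-1}(x)$ the point of $N_{j-1}$ nearest to $p_j(x)$, with ties broken in a fixed order. The increment $g(p_j(x))-g(p_{j-1}(x))$ depends on $x$ only through $p_j(x)$, and has absolute value at most $4L2^{-j}$. Grouping the signs by $p_j(x_i)$ and applying the Cauchy--Schwarz inequality bounds the expectation by
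\[
\frac1{\sqrt n}+\sum_{j=1}^J4L2^{-j}\sqrt{\frac{2^{jd}}n}+2L2^{-J}=O_d(Ln^{-1/d}).
\]

Finally, $|\hat h(X)-h(X)|\le4L\min_i\rho(X,x_i)$. For $r\le1$, partition $\X$ into at most $(4/r)^d$ sets of diameter at most $r$. A set of mass $p$ contains $X$ but no sample point with probability $p(1-p)^n\le1/n$. So $\min_i\rho(X,x_i)$ exceeds $r$ with probability at most $\min\{1,(4/r)^d/n\}$. Integrating over $r$ gives $\E|\hat h(X)-h(X)|=O(Ln^{-1/d})$, and replacing $h$ by $\hat h$ adds at most twice this amount to the expected risk.
\end{proof}

\end{document}
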